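# Optimal variance constants for unnormalized Feynman–Kac particle models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Feynman–Kac models whose potentials take values in $[1/\delta,1]$ and whose $m$-step transitions from any two points differ by a factor at most $\beta$. For $N$ particles and horizon $n$, Cérou, Del Moral and Guyader bounded the relative variance of the particle normalizing constant by $4(n+1)\beta\delta^m/N$, once $N>(n+1)\beta\delta^m$. We determine the optimal replacement for $\beta\delta^m$, up to a universal factor. With $\kappa=\beta(\delta^m-1)$ and acceptance parameter $\alpha$, it is
$$v_\alpha=\frac{\kappa}{\log(e+\kappa)}\big(\log\delta+(1-\alpha)\min(1,\kappa)\big)$$
for every horizon $n\ge\log_\delta(1+\kappa)$. The upper bound holds for all $N\ge2$ exceeding a universal multiple of $nv_\alpha$. For $\delta\ge2$ it gains the unbounded factor $m+\log_\delta\beta$. It is attained as $N\to\infty$ by time-dependent two-state models, and for $\beta,\delta\ge3$ and long horizons by time homogeneous models. In the same range of $n$ and $N$, the scheme with $\alpha=1$ is minimax optimal, up to a universal factor, among all algorithms that access the time-dependent transitions only through $N$ draws from each.

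*MSC:* 65C35; 47D08; 60K35; 65C05

*Keywords:* Interacting particle systems; Feynman–Kac semigroups; Nonasymptotic estimates; Minimax lower bounds; Rare events

## 1. Introduction

Likelihoods of hidden Markov models, survival probabilities and partition functions are normalizing constants of Feynman–Kac measures, and interacting particle systems estimate them without bias. The basic finite-population guarantee is due to Cérou, Del Moral and Guyader [4]. Under a mixing condition, the relative variance grows at most linearly in time. As they point out, the linear growth cannot be improved. The slope, however, determines how many particles are needed, and it is large when mixing is slow. This article finds the best possible slope and shows that no other simulation method with the same number of draws per transition has a better one.

The analysis in [4] charges every time step for the largest possible ratio between the future weights of two states. We show that this ratio cannot be costly at every step. It takes time for the potentials to pay out a large future weight, and the mixing condition limits how many such opportunities can coexist. The cost is therefore incurred once per window of logarithmic length.

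Section 1.1 describes the models and states the results, and Section 1.2 relates them to earlier work. Section 2 gives a second moment formula valid for every acceptance parameter. Section 3 contains the main estimate, a bound on the semigroup summed over a time window. The upper bounds follow in Section 4, and the lower bounds in Section 5. Section 6 extends the upper bound to the vanishing potentials used in rare event analysis.

We write $\mu(f)$ for an integral, $\|f\|$ for the uniform norm, $\operatorname{osc}(f)=\sup f-\inf f$ and $\operatorname{Var}_\mu(f)=\mu(f^2)-\mu(f)^2$. Test functions are bounded and measurable. The letters $c,C$ denote positive universal constants, which may change from line to line. They depend on none of $\alpha,\beta,\delta,m,n,N$. The notation $a\asymp b$ means $cb\le a\le Cb$.

### 1.1. The models and the main results

Let $(X_k)$ be a Markov chain on a measurable space $E$, with initial law $\eta_0$ and transitions $M_k$. Given potentials $G_k$, set
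$$\gamma_n(f)=\mathbb E\Big[f(X_n)\prod_{0\le k<n}G_k(X_k)\Big],\qquad \eta_n=\gamma_n/\gamma_n(1).$$
Fix $\beta\ge1$, $\delta>1$ and an integer $m\ge1$. Let $\mathcal F(\beta,\delta,m)$ be the class of models such that, for all $k,x,x'$,
$$1/\delta\le G_k(x)\le1,\qquad M_{k,k+m}(x,\cdot)\le\beta\, M_{k,k+m}(x',\cdot),\tag{1.1}$$
where $M_{k,k+m}=M_{k+1}\cdots M_{k+m}$.

We use the particle systems of [4]. For $\alpha\in[0,1]$, put $\Psi_k(\eta)(dx)=G_k(x)\eta(dx)/\eta(G_k)$ and
$$K_{k+1,\eta}(x,\cdot)=\alpha G_k(x)\,M_{k+1}(x,\cdot)+(1-\alpha G_k(x))\,\Psi_k(\eta)M_{k+1}.$$
The system starts from $N$ independent samples of $\eta_0$. Given the past, the particles move independently according to $K_{k+1,\eta_k^N}$, where $\eta_k^N$ is their empirical measure at time $k$. The choice $\alpha=0$ is multinomial resampling, and $\alpha=1$ is killing resampling. Define
$$\gamma_n^N(1)=\prod_{0\le k<n}\eta_k^N(G_k),\qquad Z_n=\gamma_n^N(1)/\gamma_n(1).$$
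Theorem 1.5 and Corollary 5.2 of [4] give, for every $\alpha$,
$$N>(n+1)\beta\delta^m\quad\Longrightarrow\quad \mathbb E(Z_n-1)^2\le \frac{4(n+1)\beta\delta^m}{N}.\tag{1.2}$$

Our results involve the parameters
$$\theta=\log\delta,\qquad\kappa=\beta(\delta^m-1),\qquad L=\frac{\log(1+\kappa)}{\theta}\ge m,$$
and the rate
$$v_\alpha=\frac{\kappa\,\big(\theta+(1-\alpha)\min(1,\kappa)\big)}{\log(e+\kappa)}
\;\asymp\;\frac{\kappa^2}{(1+\kappa)L}\Big(1+(1-\alpha)\min(L,1/\theta)\Big).\tag{1.3}$$
The equivalence is checked separately for $\kappa\le1$ and $\kappa\ge1$.

**Theorem 1.1.** *There is a universal constant $C$ such that, for every model in $\mathcal F(\beta,\delta,m)$ and all $\alpha\in[0,1]$, $n\ge1$ and $N\ge2$,*
$$N\ge C\max(n,L)\,v_\alpha\quad\Longrightarrow\quad\mathbb E(Z_n-1)^2\le \frac{C\max(n,L)\,v_\alpha}{N}.$$

This cannot be improved for any value of the parameters when $n\ge L$. On a finite state space, write $\sigma_n^2(\alpha)=\lim_{N\to\infty}N\,\mathbb E(Z_n-1)^2$.

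**Theorem 1.2.** *(i) For all $(\beta,\delta,m)$ and every $n\ge L$, there is a two-state model in $\mathcal F(\beta,\delta,m)$ with $\sigma_n^2(\alpha)\ge c\,nv_\alpha$ for all $\alpha\in[0,1]$.*

*(ii) If $\beta,\delta\ge3$, there is a time homogeneous model in $\mathcal F(\beta,\delta,m)$, on a finite state space, with $\liminf_n\sigma_n^2(\alpha)/n\ge c\,v_\alpha$ for all $\alpha\in[0,1]$.*

The last theorem applies beyond particle systems.

**Definition 1.3.** An *$N$-sample estimator* is a randomized algorithm that knows $E$, the potentials and $(\beta,\delta,m,n)$, and accesses the chain only by simulation. It may draw at most $N$ samples from $\eta_0$, and for each $k$ it may simulate at most $N$ transitions of $M_k$. The starting points and the order of the draws may be chosen adaptively.

The particle estimate $\gamma_n^N(1)$ is an $N$-sample estimator, whatever the resampling rule. The definition also allows backtracking and look-ahead within the same budget.

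**Theorem 1.4.** *Let $n\ge L$ and $N\ge1$. For every $N$-sample estimator $\widehat\gamma$, there is a time-dependent two-state model in $\mathcal F(\beta,\delta,m)$ on which*
$$\mathbb E\big(\widehat\gamma/\gamma_n(1)-1\big)^2\ge c\,\min(1,\;nv_1/N).$$

The estimator $\widehat\gamma=0$ has relative error $1$. Theorems 1.1 and 1.4 therefore identify the minimax risk for all $n\ge L$ and $N\ge2$:
$$\inf_{\widehat\gamma}\ \sup_{\mathcal F(\beta,\delta,m)}\mathbb E\Big(\frac{\widehat\gamma}{\gamma_n(1)}-1\Big)^2\asymp\min\Big(1,\ \frac nN\,\frac{\kappa\log\delta}{\log(e+\kappa)}\Big).$$
Killing resampling attains this order whenever $N\ge Cnv_1$.

### 1.2. Some consequences and related work

For $\delta\ge2$, all acceptance parameters give the same order,
$$v_\alpha\asymp\frac{\beta\delta^m}{m+\log_\delta\beta}.$$
So the slope in (1.2) can be divided by $m+\log_\delta\beta$, and by no more. This concerns orders of magnitude: our numerical constants are not optimized, and (1.2) can be smaller for moderate parameters. The normalization of the potentials in (1.1) is immaterial here. Rescaling $G_k$ only changes the acceptance parameter at time $k$, and our upper bounds hold, with the same proofs, for time-dependent parameters $\alpha_k\ge\alpha$.

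For weak potentials the acceptance parameter matters. Discretize a Markov process on $[0,t]$ with step $\Delta$, and take $G=e^{-\Delta V}$ with $0\le V\le \bar V$. Suppose the mixing condition holds at time $\tau=m\Delta$. Then $\kappa=\beta(e^{\tau\bar V}-1)$, and
$$nv_1=t\bar V\kappa/\log(e+\kappa).$$
Neither this quantity nor $Lv_1$ depends on $\Delta$. In contrast, (1.2) diverges like $1/\Delta$. By Theorem 1.2, so does the worst-case asymptotic variance over the class, for fixed $\alpha<1$ and $n\ge L$.

Linear variance bounds were extended to noncompact spaces by Whiteley, Kantas and Jasra [12]. The lognormal limit for $N$ proportional to $n$ is due to Bérard, Del Moral and Doucet [1]. Eberle and Marinelli [7] and Schweizer [10] derive nonasymptotic bounds from stability estimates on the semigroup. The telescoping argument in Section 2 and the closing of the recursion in Section 4 adapt their methods. A related computation for Fleming–Viot systems appears in [3]. That acceptance reduces the asymptotic variance is classical [6], and the stability of killing resampling under time discretization is studied in [5].

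Lower bounds for partition function estimation are known for a single importance sampling step [2] and for Gibbs sampling oracles [9]. Lower bounds for sampling by particle filters are given in [8]. To our knowledge, these works neither determine the dependence on $(\beta,\delta,m)$ nor contain the window estimate of Section 3. The proof of Theorem 1.4 uses Le Cam's two-point method; see [11].

## 2. Second moment formulae

Set $\lambda_k=\eta_k(G_k)$ and introduce the normalized semigroup
$$\bar Q_{k+1}(x,dy)=\lambda_k^{-1}G_k(x)M_{k+1}(x,dy),\qquad \bar Q_{k,n}=\bar Q_{k+1}\cdots\bar Q_n .$$
Then $\eta_k\bar Q_{k,n}=\eta_n$. For a fixed horizon $n$, write
$$H_k^f=\bar Q_{k,n}f,\qquad J_k^f=\alpha\,\eta_k^N(G_k)\,H_k^f+(1-\alpha G_k)\,\eta_k^N(H_k^f).$$

**Lemma 2.1.** *If $\eta_n(f)=1$, then $\mathbb E[Z_n\eta_n^N(f)]=1$ and*
$$(N-1)\big(\mathbb E[Z_n^2\eta_n^N(f)]-1\big)=\sum_{0\le k<n}\mathbb E\big[Z_k^2\,\eta_k^N(H_k^1H_k^f-J_k^1J_k^f)\big].\tag{2.1}$$

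**Proof.** We have $Z_{k+1}=Z_k\eta_k^N(G_k)/\lambda_k$. With $K=K_{k+1,\eta_k^N}$, the definitions give
$$Z_{k+1}KH_{k+1}^f=Z_kJ_k^f,\qquad \eta_k^N(J_k^f)=\eta_k^N(H_k^f).$$
Hence $Z_k\eta_k^N(H_k^f)$, $0\le k\le n$, is a martingale with mean $\eta_n(f)$.

Consider the two martingales associated with $1$ and $f$. Their initial covariance is $(\eta_0(H_0^1H_0^f)-1)/N$. By conditional independence, $N$ times the covariance of their increments from $k$ to $k+1$ is
$$\mathbb E\Big[Z_{k+1}^2\,\eta_k^N\big(K(H_{k+1}^1H_{k+1}^f)-KH_{k+1}^1\,KH_{k+1}^f\big)\Big].\tag{2.2}$$
This equals $\mathbb E[Z_{k+1}^2\eta_{k+1}^N(H_{k+1}^1H_{k+1}^f)]-\mathbb E[Z_k^2\eta_k^N(J_k^1J_k^f)]$. Sum over $k$, and move the terminal term $\mathbb E[Z_n^2\eta_n^N(f)]-1$ to the left. ∎

For the lower bounds we use the classical expression of the asymptotic variance.

**Lemma 2.2.** *If $E$ is finite, then $\sigma_n^2(\alpha)=\sum_{k=0}^n s_k$, where $s_0=\operatorname{Var}_{\eta_0}(H_0^1)$ and, for $k\ge1$,*
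$$s_k\ge(1-\alpha)\operatorname{Var}_{\eta_k}(H_k^1),\qquad s_k\ge\int\Psi_{k-1}(\eta_{k-1})(dx)\operatorname{Var}_{M_k(x,\cdot)}(H_k^1).\tag{2.3}$$

**Proof.** By induction on $k$, $\eta_k^N\to\eta_k$ in probability. Bounded convergence in (2.2) gives the formula with
$$s_k=\int\eta_{k-1}(dx)\operatorname{Var}_{K_{k,\eta_{k-1}}(x,\cdot)}(H_k^1).$$
The variance is concave in the measure. The first inequality follows because $K_{k,\eta_{k-1}}(x,\cdot)$ is a mixture giving weight at least $1-\alpha$ to $\eta_k$. It is also a mixture of the measures $M_k(y,\cdot)$, and the mixing laws average to $\Psi_{k-1}(\eta_{k-1})$. This gives the second inequality. ∎

## 3. Window estimates for Feynman–Kac semigroups

We assume (1.1) and set
$$\ell=\lceil L\rceil,\qquad D=\beta\delta^m,\qquad\omega=1-1/\delta,\qquad B=\kappa/\omega=\beta(\delta+\cdots+\delta^m).$$

**Proposition 3.1.** *Let $f\ge0$ with $\eta_n(f)=1$. For every set $I\subset\{0,\dots,n-m\}$ of at most $\ell$ consecutive integers,*
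$$\sum_{k\in I}\eta_k\big((H_k^f)^2\big)\le18B.$$

The argument of [4, Lemma 4.1] bounds each single term by $D$. When $\delta\ge2$ we have $B\le2D$, so a whole window costs no more, in order, than one term. We first record the consequence needed later.

**Corollary 3.2.** *For the same $f$, and every set $I\subset\{0,\dots,n\}$ of at most $\ell$ consecutive integers,*
$$\sum_{k\in I}\eta_k(H_k^1H_k^f)\le19B.$$

**Proof.** For $k\le n-m$, use $2ab\le a^2+b^2$ and apply the proposition to $1$ and to $f$. For $k>n-m$, use $H_k^1\le\delta^{n-k}$ and $\eta_k(H_k^f)=1$. These last terms sum to at most $B$. ∎

**Proof of Proposition 3.1.** Write $H_k=H_k^f$. We use twice the following fact: if $y_j\in[0,1]$, then
$$\sum_{a\le k<a+m}(1-y_{k+m})\prod_{k\le j<k+m}y_j\le1.\tag{3.1}$$
Indeed, the sum telescopes once the factors with $j<a+m$ are dropped.

*Step 1: a last exit decomposition.* Let $\bar G_{k,s}=\prod_{k\le j<s}G_j(X_j)/\lambda_j$, so that $\bar G_{k,s}\le\delta^{s-k}$. Let $\mathbb P^*$ be the probability measure with density $\bar G_{0,n}f(X_n)$ with respect to the law of the chain.

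Put $E_k=\{H_k\le2\}$. Markov's inequality gives $\eta_k(E_k)\ge1/2$. With $T=\max I$, define
$$\tau=\max\{s\le T:\ X_s\in E_s\},\qquad\max\emptyset=-1.$$
For $k\in I$ we write $t=k+m$. The event $\{\tau<t\}$ depends only on $(X_s)_{s\ge t}$. Define
$$\widetilde H_t(y)=\mathbb E\big[\bar G_{t,n}f(X_n)1_{\tau<t}\mid X_t=y\big],\qquad F_k=\bar Q_{k,t}\widetilde H_t .$$
Then $H_k-F_k$ is the contribution to $H_k$ of the paths with $X_s\in E_s$ for some $s\in[t,T]$. Apply the Markov property at the first such $s$, where $H_s(X_s)\le2$. This gives
$$0\le H_k-F_k\le2\delta^{T-k}.$$
Since $\eta_k(H_k+F_k)\le2$ and $\delta^\ell\le\delta(1+\kappa)$, we obtain
$$\sum_{k\in I}\eta_k(H_k^2-F_k^2)\le4\,\frac{\delta^\ell-1}{\delta-1}\le4(B+1)\le8B.\tag{3.2}$$
It remains to show that $\sum_{k\in I}\eta_k(F_k^2)\le10B$.

*Step 2: using the mixing condition.* Averaging (1.1) over $x'\in E_k$ gives
$$M_{k,t}(x,\cdot)\le2\beta\int_{E_k}\eta_k(dx')M_{k,t}(x',\cdot).$$
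Set
$$\Lambda_k=\prod_{k\le j<t}\lambda_j,\qquad W_k=\prod_{k\le j<t}G_j(X_j),\qquad Y_j=\frac1{\delta G_j(X_j)}\in[0,1].$$
For $\varphi\ge0$, the definition of $\mathbb P^*$ gives
$$\Lambda_k^{-1}\int_{E_k}\eta_k(dx')M_{k,t}(\varphi\widetilde H_t)(x')=\mathbb E^*\big[1_{E_k}(X_k)\,1_{\tau<t}\,W_k^{-1}\varphi(X_t)\big].$$
The event $X_k\in E_k$ implies $\tau\ge k$. Also $W_k\le1$ and $W_k^{-1}=\delta^m\prod_{k\le j<t}Y_j$. Therefore, at every point of $E$,
$$\bar Q_{k,t}(\varphi\widetilde H_t)\le\Lambda_k^{-1}M_{k,t}(\varphi\widetilde H_t)\le2D\,\mathbb E^*\Big[1_{k\le\tau<t}\,\varphi(X_t)\prod_{k\le j<t}Y_j\Big].\tag{3.3}$$
Let $r_k=\mathbb P^*(k\le\tau<k+m)$, so that $\sum_kr_k\le m$. Taking $\varphi=1$ and using $\eta_k(F_k)\le1$, we find
$$\sum_{k\in I}\eta_k(F_k^2)\le\sum_{k\in I}\|F_k\|\le2Dm.\tag{3.4}$$

*Step 3: removing the factor $m$.* We split according to the value of the potential at time $t$. Let
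$$\varphi'=\frac{1-1/(\delta G_t)}{\omega},\qquad\varphi''=\frac{1-G_t}{\omega}.$$
Both functions take values in $[0,1]$. Their sum is at least $1$, because $(1-a)+(1-b)\ge1-ab$ on $[0,1]^2$. Put $F_k'=\bar Q_{k,t}(\varphi'\widetilde H_t)$ and $F_k''=\bar Q_{k,t}(\varphi''\widetilde H_t)$. From $F_k^2\le F_kF_k'+\frac12F_k^2+\frac12(F_k'')^2$ we get
$$\eta_k(F_k^2)\le2\|F_k'\|+\eta_k\big((F_k'')^2\big).\tag{3.5}$$

For the first term, (3.3) and (3.1) give
$$\sum_{k\in I}\|F_k'\|\le\frac{2D}\omega\,\mathbb E^*\Big[\sum_{k\in I,\ \tau-m<k\le\tau}(1-Y_{k+m})\prod_{k\le j<k+m}Y_j\Big]\le\frac{2D}\omega .$$

For the second term, the Cauchy–Schwarz inequality gives
$$F_k''(x)^2\le\Lambda_k^{-1}M_{k,t}\widetilde H_t(x)\times\mathbb E\big[\Lambda_k^{-1}W_k^2\,\widetilde H_t(X_t)\,\varphi''(X_t)^2\mid X_k=x\big].$$
The first factor is at most $2Dr_k$, by (3.3). Use $\widetilde H_t\le H_t$ and $(\varphi'')^2\le\varphi''$, and integrate against $\eta_k$:
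$$\eta_k\big((F_k'')^2\big)\le\frac{2D}\omega\,r_k\,\mathbb E^*\big[W_k\,(1-G_t(X_t))\big].$$
Group the indices into blocks $im\le k<(i+1)m$. In each block, the expectations sum to at most $1$ by (3.1), and $r_k\le\mathbb P^*(im\le\tau<(i+2)m)$. These probabilities sum over $i$ to at most $2$. Hence $\sum_{k\in I}\eta_k((F_k'')^2)\le4D/\omega$, and (3.5) yields
$$\sum_{k\in I}\eta_k(F_k^2)\le8D/\omega.\tag{3.6}$$

Finally, $B=D(1-(1-\omega)^m)/\omega$ and $(1-\omega)^m\le1/(1+m\omega)$. Thus $D\le B(\omega+1/m)$. By (3.4) and (3.6),
$$\sum_{k\in I}\eta_k(F_k^2)\le B(\omega+1/m)\min(2m,8/\omega)\le10B.$$
Together with (3.2), this proves the proposition. ∎

## 4. Nonasymptotic upper bounds

Set $\rho=1-\alpha^2/\delta^2$, and note that
$$\rho\le2(1-\alpha/\delta)=2\omega+2(1-\alpha)/\delta.\tag{4.1}$$

**Theorem 4.1.** *Assume (1.1) and let $N\ge2$. If $N-1>19\rho B$, then for every $n$,*
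$$\mathbb E Z_n^2\le\Big(1-\frac{19\rho B}{N-1}\Big)^{-\lceil n/\ell\rceil}.\tag{4.2}$$
*If $\kappa\le1/2$, then for every $n$ and every $N\ge2$,*
$$\mathbb EZ_n^2\le\Big(1+\frac{3\kappa\theta+2(1-\alpha)\kappa^2}{N-1}\Big)^n.\tag{4.3}$$

For instance, when $\alpha=1$ we have $\rho B\le2\kappa$. Then (4.2) gives
$$\mathbb E(Z_n-1)^2\le\frac{76\,\kappa\,\lceil n/L\rceil}{N-1}$$
whenever the right side is at most $1$. We deduce Theorem 1.1 before proving Theorem 4.1.

**Proof of Theorem 1.1.** Recall that $\mathbb EZ_n=1$. If $\kappa>1/2$, then (4.1) and $\delta-1\ge\theta$ give
$$\rho B\le2\kappa\big(1+(1-\alpha)/\theta\big)\le CLv_\alpha.$$
Moreover $\lceil n/\ell\rceil\le2\max(n,L)/L$. Apply (4.2) and the inequality $(1-x)^{-j}\le1+2jx$, valid for $jx\le1/2$.

If $\kappa\le1/2$, the numerator in (4.3) is at most $4v_\alpha$. Conclude with $e^x\le1+2x$ on $[0,1]$. ∎

**Proof of Theorem 4.1.** Let $U_k$ be the smallest constant such that
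$$\mathbb E[Z_k^2\eta_k^N(\varphi)]\le U_k\,\eta_k(\varphi)\qquad\text{for all }\varphi\ge0.$$
It is finite, by unbiasedness and $Z_k\le\delta^k$. Take $f\ge0$ with $\eta_n(f)=1$. Then $J_k^f\ge(\alpha/\delta)H_k^f$, and likewise for $J_k^1$. So (2.1) implies
$$\mathbb E[Z_n^2\eta_n^N(f)]\le1+\frac\rho{N-1}\sum_{k<n}U_k\,\eta_k(H_k^1H_k^f).\tag{4.4}$$
Put $x=19\rho B/(N-1)$, $u_j=\max_{k\le j\ell}U_k$ and $S_j=1+x(u_1+\dots+u_j)$. For $n\le j\ell$, cut the sum in (4.4) into windows of length $\ell$ and apply Corollary 3.2. This gives $u_j\le S_j$. Hence $S_j\le S_{j-1}+xS_j$ and $S_j\le(1-x)^{-j}$, which proves (4.2).

Now let $\kappa\le1/2$, and write $H_k=H_k^1$ and $J_k=J_k^1$. We claim that
$$o_k:=\frac{\sup H_k}{\inf H_k}-1\le2\kappa.$$
For $n-k<m$ we have $o_k\le\delta^m-1\le\kappa$. By (1.1), $M_{k,k+m}$ contracts oscillations by the factor $1-1/\beta$, and it does not decrease infima. The potentials over $m$ steps change ratios by at most $\delta^m=1+\kappa/\beta$. Hence
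$$o_k\le\Big(1+\frac\kappa\beta\Big)\Big(1+\Big(1-\frac1\beta\Big)o_{k+m}\Big)-1\le\frac\kappa\beta+\Big(1-\frac1{2\beta}\Big)o_{k+m}.$$
The claim follows by backward induction. Since $\eta_k(H_k)=1$, we get $\operatorname{osc}(H_k)\le2\kappa$ and $H_k\le2$.

In the rest of the proof, variances and covariances are taken under $\eta_k^N$. The functions $H_k$ and $J_k$ have the same mean, and $J_k$ differs by a constant from $\alpha\big(\eta_k^N(G_k)H_k-\eta_k^N(H_k)G_k\big)$. Consequently
$$\eta_k^N(H_k^2-J_k^2)\le\rho\operatorname{Var}(H_k)+4\,|\operatorname{Cov}(H_k,G_k)|\le\rho\kappa^2+2\kappa\omega.$$
By (4.1), $\omega\le\theta$ and $\kappa\le1/2$, this is at most $w:=3\kappa\theta+2(1-\alpha)\kappa^2$. Formula (2.1) gives
$$\mathbb EZ_n^2\le1+\frac w{N-1}\sum_{k<n}\mathbb EZ_k^2,$$
and (4.3) follows by induction. ∎

## 5. Lower bounds

### 5.1. A two-state model

We may assume that $\beta=1$ or $\beta\ge2$. Indeed, replacing $\beta\in(1,2)$ by $1$ shrinks the class, decreases $L$, and changes $v_\alpha$ by a bounded factor. Fix $n\ge L$ and put $b=\lfloor n/\ell\rfloor$. Then $b\ge1$ and $b\ge n/(4L)$.

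Let $E=\{0,1\}$ and $q\in(0,1)$. The model consists of $b$ identical periods of length $\ell$. We describe the first, $0\le k<\ell$.

- At the start of the period, the state is drawn from the Bernoulli law with parameter $q$, independently of the past.
- For $0<k<\ell$, the transition $M_k$ flips the state with probability $1/(\beta+1)$ if $m$ divides $k$. Otherwise it is the identity.
- The potentials are $G_k(1)=1$ and $G_k(0)=1/\delta_k$. Here $\delta_k=\delta$ for $k<\ell-1$, and $\delta_{\ell-1}=\delta^{L-\ell+1}$, so that $\delta_0\cdots\delta_{\ell-1}=1+\kappa$.

From time $b\ell$ on, $G_k=1$ and the states are independent fair bits.

Any $m$ consecutive transitions include one whose rows differ by a factor at most $\beta$. This property is preserved by composition with Markov kernels on either side. So the model belongs to $\mathcal F(\beta,\delta,m)$.

For $0\le k<\ell$, define
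$$h_k(x)=\mathbb E\Big[\prod_{k\le j<\ell}\delta_j^{X_j}\,\Big|\,X_k=x\Big],\qquad u_k=\frac{h_k(1)}{h_k(0)}-1,\qquad a_k=(1+\kappa)\delta^{-k}-1.$$
These quantities do not depend on $q$.

**Lemma 5.1.** *We have $a_k/27\le u_k\le\kappa$.*

**Proof.** The upper bound follows from $1\le h_k\le1+\kappa$.

Bernoulli's inequality gives $L\le m\beta$, so a period contains fewer than $\beta$ flip times. When $\beta=1$ it contains none. Decomposing according to the first flip,
$$h_k(0)\le1+\frac1{\beta+1}\sum_{j\ge1,\ jm<\ell}a_{jm}\le1+\min\Big(\kappa,\frac{1+\kappa}\kappa\Big)\le3.$$

A flip transition keeps the state with probability $s=(\beta-1)/(\beta+1)$, and otherwise replaces it by a fair bit. Couple the chains started from $0$ and $1$ by using the same replacements. They remain ordered. No replacement occurs with probability at least $1/9$, since $s^\beta\ge1/9$ for $\beta\ge2$. On that event the two products differ by $a_k$. Thus $h_k(1)-h_k(0)\ge a_k/9$. ∎

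**Proof of Theorem 1.4.** Write $u=u_0$, so that $u\asymp\kappa$. The periods are independent, so $\gamma_n(1)$ equals $(1+qu)^b$ times a constant that does not depend on $q$. Only $\eta_0,M_\ell,\dots,M_{(b-1)\ell}$ depend on $q$. The output of an $N$-sample estimator is therefore a function of $bN$ independent Bernoulli$(q)$ variables and of independent randomness whose law does not involve $q$.

We compare the parameters
$$q_0=\frac1{2+u},\qquad q_1=(1+\varepsilon)q_0,\qquad\text{with }\varepsilon^2=\min\Big(1,\frac{1+u}{2bN}\Big).$$
The $\chi^2$-divergence of Bernoulli$(q_1)$ from Bernoulli$(q_0)$ is $\varepsilon^2/(1+u)$. For $bN$ samples it is at most $e^{1/2}-1<1$. The total variation distance between the two laws of the output is then at most $1/2$.

The ratio $r$ of the two normalizing constants satisfies
$$r=\Big(1+\frac{\varepsilon u}{2+2u}\Big)^b\ge1+\xi,\qquad \xi=\frac{b\varepsilon u}{2+2u}.$$
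For every real $y$, we have $(y-1)^2+(y/r-1)^2\ge(1-1/r)^2/2$. Integrate this against the common part of the two laws, which has mass at least $1/2$. One of the two relative mean square errors is then at least
$$(1-1/r)^2/8\ge\min(1,\xi^2)/32.$$
If $\varepsilon=1$, then $u\ge1$ and $\xi\ge1/4$. Otherwise, by (1.3),
$$\xi^2=\frac{bu^2}{8(1+u)N}\ge \frac{c\,nv_1}N.\qquad∎$$

**Remark.** If only the total number $S$ of draws is limited, the same proof gives the lower bound $c\min(1,n^2v_1/(LS))$. The particle system uses $S=nN$ draws, so under this weaker constraint it is optimal within a factor of order $L$. We do not determine whether that factor can be removed.

**Proof of Theorem 1.2(i).** Take $q=1/(2+\kappa)$. The pairs $(\eta_k,H_k^1)$ repeat over the $b$ periods. In the first period $H_k^1=h_k/\eta_k(h_k)$. Writing $p_k=\eta_k(\{1\})$, we have
$$\operatorname{Var}_{\eta_k}(H_k^1)=\frac{p_k(1-p_k)u_k^2}{(1+p_ku_k)^2}.$$

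Let $0\le k\le k_*:=\min(L/2,1/\theta)$. Then
$$a_k\ge\max\big(\sqrt{1+\kappa},\,(1+\kappa)/e\big)-1\ge\kappa/4,$$
so $u_k\asymp\kappa$. Moreover,
$$q\le\mathbb P(X_k=1)\le\min\Big(\frac12,\ q+\frac{\lfloor k/m\rfloor}{\beta+1}\Big).$$
If $k\ge m$, then $m\theta\le1$. In that case $\kappa\le2\beta m\theta$, and the last fraction is at most $2/\kappa$. So $\mathbb P(X_k=1)\asymp1/(1+\kappa)$ in all cases.

The path weights up to time $k$ differ by a factor at most $\delta^k\le e$. Hence $p_k\asymp1/(1+\kappa)$ and $1-p_k\asymp1$. It follows that $\operatorname{Var}_{\eta_k}(H_k^1)\asymp\kappa^2/(1+\kappa)$.

Apply Lemma 2.2. Use the value of $s_0$ or the second bound in (2.3) at the start of each period, and the first bound at the following $\lfloor k_*\rfloor$ times. By (1.3),
$$\sigma_n^2(\alpha)\ge c\,b\,\frac{\kappa^2}{1+\kappa}\big(1+(1-\alpha)\lfloor k_*\rfloor\big)\ge c\,nv_\alpha.\qquad∎$$

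### 5.2. A time homogeneous model

A homogeneous mixing chain cannot keep the clock used above. Instead, we build a state whose future weight is of order $D/L$, and in which the weighted paths spend a positive fraction of their time.

**Proof of Theorem 1.2(ii).** For $\beta,\delta\ge3$, we have $v_\alpha\asymp D/L$ and $\delta^L\le D\le\frac32\delta^L$. Set
$$R=10L,\qquad d=\delta(1-1/R),\qquad A=\frac D{12R}.$$
Then $d\ge2.7$ and $d^m\ge0.9\,\delta^m$. It suffices to obtain a variance of at least $cA$ per step. If $A\le2$, independent fair bits with $G\in\{1/2,1\}$ do this. Assume from now on that $A>2$.

*Step 1: construction.* Let $z=\lceil\log_dA\rceil$. Since $d\ge\sqrt\delta$, we have $1\le z\le2L+1\le R$. On $E=\{0,\dots,z\}$, put $h(x)=\max(Ad^{-x},1)$.

Let $P$ be the following transition. A state $x\ge1$ moves to $x^+=\min(x+1,z)$. The state $0$ stays in place with probability $1/d$, moves to $1$ with probability $1/R$, and otherwise moves to $z$. Then $P(0,z)\ge1/2$ and $h/d\le Ph\le h$.

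For $y<z$, we have $P^m(x,y)\le w(y)$ for all $x$, where
$$w(0)=d^{-m},\qquad w(y)=d^{y-m}/R\quad(1\le y\le m),\qquad w(y)=1\quad(y>m).$$
Put $w(z)=1_{z>m}$, and let $\nu$ be the measure with weights $2w(y)/\beta$. Since $z>m$ implies $Ad^{-m}>1$,
$$\nu(h)\le\frac{2A}{\beta d^m}\Big(2+\frac mR+\frac1{d-1}\Big)\le\frac{6A}D=\frac1{2R}.$$
Let $\varepsilon=\nu(E)\le1/(2R)$. Define
$$M(x,\cdot)=(1-\varepsilon)P(x,\cdot)+\nu,\qquad G\propto h/Mh,\qquad\max G=1.$$

*Step 2: verification of (1.1).* We have $(1-\varepsilon)h/d\le Mh\le(1+\nu(h))h$. Hence $\max G/\min G\le d/(1-1/R)=\delta$.

Next, $M^m(x,\cdot)=(1-\varepsilon)^mP^m(x,\cdot)+\mu$, where $\mu\ge\nu$ does not depend on $x$. If $y<z$, or if $y=z>m$, this gives
$$\mu(\{y\})\le M^m(x,y)\le(1+\beta/2)\,\mu(\{y\}).$$
If $y=z\le m$, then $P^m(x,z)\in[1/2,1]$ for all $x$. In both cases $0<M^m(x,y)\le\beta M^m(x',y)$.

*Step 3: the variance.* Let $\pi$ be the invariant law of the irreducible aperiodic kernel
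$$\Pi(x,y)=M(x,y)h(y)/Mh(x),$$
and write $\pi_x=\pi(\{x\})$. Take $\eta_0\propto\pi/h$. Then $\eta_k=\eta_0$ for all $k$, and $\bar Q\varphi=h\,\Pi(\varphi/h)$. In particular, $H_k^1\to\pi(1/h)\,h$ as $n-k\to\infty$.

In the second bound of (2.3), keep only the term $x=0$. Since $\pi(1/h)\ge\pi_z$,
$$\liminf_n\frac{\sigma_n^2(\alpha)}n\ge\pi_0\,\pi_z\,\frac{\operatorname{Var}_{M(0,\cdot)}(h)}{Mh(0)}.\tag{5.1}$$
We have $A/d\ge3^{L-1}/(12R)\ge cR$. Therefore
$$Mh(0)\le\frac Ad\Big(1+\frac1R\Big)+2\le\frac Ad\Big(1+\frac CR\Big).\tag{5.2}$$
Also $\operatorname{Var}_{M(0,\cdot)}(h)\ge M(0,0)M(0,z)(A-1)^2\ge cA^2/d$. So the quotient in (5.1) is at least $cA$.

*Step 4: the invariant law.* From (5.2) and $\nu(h)\le1/(2R)$ we get
$$\Pi(0,0)\ge1-\frac CR,\qquad\Pi(0,1)\ge\frac cR,\qquad\Pi(z,0)\ge\frac1{12R},\qquad\Pi(x,x^+)\ge1-\frac1R\quad(x\ge1).$$
Invariance at $0$ gives $\pi_0(1-\Pi(0,0))\ge\pi_z\Pi(z,0)$. Hence $\pi_0\ge c\pi_z$. Invariance at $z,z-1,\dots,x+1$ gives, for $x<z$,
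$$\frac{\pi_z}R\ge\pi_z(1-\Pi(z,z))\ge\pi_x\prod_{x\le y<z}\Pi(y,y+1).$$
As $z\le R$, this shows that $\pi_x\le4\pi_z/R$ for $1\le x<z$, and that $\pi_0\le C\pi_z$. Summing over $x$ gives $\pi_z\ge c$, and therefore $\pi_0\ge c$. The right side of (5.1) is thus at least $cA$. ∎

## 6. Vanishing potentials and rare events

In rare event simulation the potentials are indicator functions, so (1.1) fails. Following [4, Section 4], we place the assumptions on the updated model. Let $0\le G_k\le1$ and $A_k=\{G_k>0\}$. For $x\in A_k$, define
$$\widehat G_k(x)=M_{k+1}G_{k+1}(x),\qquad\widehat M_{k+1}(x,dy)=\frac{M_{k+1}(x,dy)G_{k+1}(y)}{\widehat G_k(x)}.$$
If $\eta_k^N(G_k)=0$, the algorithm stops and all later estimates are zero.

**Corollary 6.1.** *Suppose that, for all $k$ and all $x,x'\in A_k$,*
$$\eta_k(G_k)\ge p>0,\qquad\widehat G_k(x)\le\delta\,\widehat G_k(x'),\qquad\widehat M_{k,k+m}(x,\cdot)\le\beta\,\widehat M_{k,k+m}(x',\cdot).$$
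*Then, for every $\alpha\in[0,1]$ and $N-1>19B/p$,*
$$\mathbb EZ_n^2\le\Big(1-\frac{19B}{p(N-1)}\Big)^{-\lceil n/\ell\rceil}.$$

**Proof.** Lemma 2.1 remains valid, because $Z_{k+1}$ and $J_k^f$ both vanish when $\eta_k^N(G_k)=0$. We have $Z_k\le p^{-k}$, and $J_k^f\ge0$ for $f\ge0$. So (4.4) holds with $\rho=1$.

For $k<n$, put $\widehat H_k^f=M_{k+1}H_{k+1}^f$ and $\widehat\eta_k=\Psi_k(\eta_k)$. Since $H_k^f=G_k\widehat H_k^f/\lambda_k$,
$$\eta_k(H_k^1H_k^f)\le p^{-1}\,\widehat\eta_k(\widehat H_k^1\widehat H_k^f).$$
The functions $\widehat H_k^f$ are the images of $M_nf$ under the normalized semigroup of the model $(\widehat\eta_0,\widehat G_k,\widehat M_k)$, with horizon $n-1$. Rescaling $\widehat G_k$ to have supremum $1$ leaves this semigroup unchanged, and Section 3 applies equally when the state space varies with time. Corollary 3.2 therefore bounds each window sum by $19B/p$. We conclude as in the proof of (4.2). ∎

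For indicator potentials and $\delta\ge2$, the relative variance is thus at most
$$\frac{C\,n\,\beta\delta^m}{pN\,(m+\log_\delta\beta)},$$
provided $n\ge L$ and this quantity is at most $1$. This improves the order of the corresponding bound in [4, Corollary 5.2] by the same factor $m+\log_\delta\beta$.
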